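\documentclass[10pt]{article}
\usepackage[margin=3cm,a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,natbib,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\def\E{\mathbb E}
\def\P{\mathbb P}
\def\Var{\mathrm{Var}}
\def\TV{\mathrm{TV}}
\def\Lap{\mathrm{Lap}}
\def\Mv{\mathbf M}
\def\Yv{\mathbf Y}
\def\Wv{\mathbf W}
\def\ev{\mathbf e}
\def\one{\mathbf 1}
\def\thetav{\bm\theta}
\def\piv{\bm\pi}
\def\xiv{\bm\xi}
\def\deltav{\bm\delta}
\def\epsv{\bm\epsilon}

\title{Laplace Noise Is More Powerful than Gaussian Noise\\ for Testing Goodness of Fit in Large, Highly Private Tables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under $\mu$-Gaussian differential privacy (GDP) with small $\mu$, a frequency table released with Gaussian noise has smaller mean squared error than one released with Laplace noise, and it gives more powerful chi-square tests. We ask whether this ranking persists when each table is analyzed by the best test available for it, and show that for large tables it is reversed. Consider testing goodness of fit on $p$ cells against alternatives at $\ell_1$-distance $\rho$, with $\mu\le1$. The Gaussian table requires a sample size of order $\sqrt p/\rho^2+p^{3/4}/(\rho\mu)$, however it is post-processed. For the Laplace table the exact order is
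\[
\frac{\sqrt p}{\rho^2}+\frac{p^{3/4}}{\rho\mu^{3/4}}+\frac{p^{5/7}}{\rho^{8/7}\mu^{6/7}}+\frac{p^{2/3}}{\rho\mu}.
\]
It is attained by an explicit test that counts the cells lying very close to their null expectations. No $\mu$-GDP mechanism with i.i.d.\ log-concave noise has a better rate. When the privacy noise dominates the sampling noise, we also find the exact limiting minimax power of both mechanisms for the uniform null. The reversal does not occur for homogeneity tests on tables with cell probabilities $O(1/p)$, where no i.i.d.\ noise improves on the Gaussian rate.
\end{abstract}

\section{Introduction}\label{sec:intro}

Tables of counts are often published under differential privacy \citep{dwork2006} by adding independent noise to each cell. Users of such a table have no access to the records. Every test they perform is a function of the noisy counts, so the choice of noise limits the power available to them.

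Let $\thetav$ be the frequency table of $n$ records on $p$ cells. For a density $f$, consider the additive mechanism
\begin{equation}\label{eq:mech}
\Mv_f=\thetav+\xiv,\qquad \xi_1,\dots,\xi_p\ \text{i.i.d.\ with density } f .
\end{equation}
\citet{kim2022} calibrated both the Gaussian and the Laplace version of \eqref{eq:mech} exactly to the $\mu$-GDP criterion of \citet{dong2022}, which allows a fair comparison. They found that the Gaussian mechanism has the smaller mean squared error unless $\mu$ exceeds about $3.9$, and they reduced its error further by rank-deficient noise and James--Stein shrinkage. They also used the power of a bootstrap chi-square test as a measure of utility. In their simulations, with $p\in\{9,18\}$ and $\mu\in\{0.1,0.3\}$, the Laplace mechanism had the lowest power.

That comparison uses Pearson's statistic for every mechanism. In this work we ask which table supports the more powerful test when the statistic may be adapted to the noise. The answer is the Laplace table, by an unbounded factor, if the number of cells is large and the privacy noise dominates the sampling noise.

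The reason is visible in one cell. Suppose that its count moves by $+h$ or $-h$ with equal probability, where $h$ is small compared with the noise scale $1/\mu$. Under Gaussian noise this acts as a slight increase in variance, and the chi-square divergence from the null is of order $(h\mu)^4$. Under Laplace noise it also flattens the peak of the density, and the divergence is of order $(h\mu)^3$. Pearson's statistic responds only to the change in variance. In an actual table the peak is blurred by sampling and the counts are integers. These two effects lead to further regimes in the rate.

Our first result, in Section~\ref{sec:tests}, is a test that exploits the peak for an arbitrary null distribution. It is valid in finite samples and does not require knowledge of the distance to the alternative. Section~\ref{sec:lower} shows that its sample size is optimal up to an absolute constant, simultaneously in $p$, $\rho$ and $\mu$. The lower bound holds for every log-concave $f$, so Laplace noise is rate-optimal in this class under the \emph{Gaussian} privacy criterion. Section~\ref{sec:comparison} gives the limiting minimax power with exact constants, and Section~\ref{sec:hom} shows that the advantage disappears for homogeneity tests.

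Chi-square tests on noisy tables were developed by \citet{gaboardi2016} and \citet{kifer2017}, among others. The closest work on large tables is that of \citet{cai2017} and \citet{amin2020}. \citet[Proposition 2]{cai2017} showed that the variance of a chi-square statistic computed from an $\varepsilon$-DP Laplace table exceeds its squared signal until $n$ is of order $p^{3/4}/(\rho\varepsilon)$. \citet[Section 4.1]{amin2020} showed that such a statistic tests uniformity with $O(p^{3/4}/(\rho\varepsilon)+\sqrt p/\rho^2)$ records. To our knowledge this is the best bound available for a cellwise Laplace release. We show that it is the true rate for Gaussian tables and can be improved polynomially for Laplace tables. Fewer records suffice if the test is run on the confidential data \citep{acharya2018}, or if cells are merged at random before noise is added \citep{amin2020}. Neither option is open to the user of a published table.

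Several of our tools are borrowed. The inversion formula for Laplace noise is classical in deconvolution \citep{stefanski1990}. It was used to debias private statistics by \citet{calmon2025}, and \citet{hillebrand2026} study its discrete version. Non-smooth noise is known to allow faster rates in some estimation problems \citep{fan1991,kotekal2024}. Convex statistics, and Huber's function in particular, were used for non-private uniformity testing by \citet{diakonikolas2018} and \citet{gupta2022}. Our lower bounds use the random-sign alternatives of \citet{paninski2008}, and the Gaussian results parallel the theory of the Gaussian sequence model \citep{ingster2003}.

Section~\ref{sec:setup} sets up the problem and Section~\ref{sec:discussion} discusses limitations. All proofs are in the Appendix.

\subsection{Testing from a released table}\label{sec:setup}

Two data sets of size $n$ are neighbors if they differ in one record, so their tables differ by some $\ev_i-\ev_j$. A mechanism $\Mv$ is $\mu$-GDP if, for all neighbors $S,S'$ and all events $A$,
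\[
\P(\Mv(S)\in A)\le\Phi\big(\Phi^{-1}\{\P(\Mv(S')\in A)\}+\mu\big).
\]
Here $\Phi$ is the standard normal distribution function, with density $\varphi$ and upper quantile $z_\alpha$. Neighbors have the same size, and we treat $n$ as known. Throughout,
\[
p\ge2,\qquad 0<\mu\le1,\qquad 0<\rho\le1/12,
\]
and $c,C$ are positive absolute constants that may change from line to line.

The Gaussian mechanism $\Mv_G$ uses $N(0,\sigma^2)$ noise with $\sigma=\sqrt2/\mu$. The Laplace mechanism $\Mv_\Lap$ uses $f(x)=e^{-|x|/b}/(2b)$, where $b$ is the smallest scale giving $\mu$-GDP. By \citet[Section 3]{kim2022}, $b$ lies between $b_0$ and $2b_0$ for $b_0=1/[-2\log\{2\Phi(-\mu/2)\}]$. In particular,
\begin{equation}\label{eq:b}
1/\mu\le b\le3/\mu .
\end{equation}

Let $\thetav\sim\mathrm{Multinomial}(n,\piv)$, and let $\Yv$ be the released table. For a given $\piv_0$ we test
\begin{equation}\label{eq:hyp}
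H_0:\piv=\piv_0\quad\text{vs.}\quad H_1:\|\piv-\piv_0\|_1\ge\rho .
\end{equation}
We write $\lambda=n/p$ for the average count, $\deltav=n(\piv-\piv_0)$ for the vector of mean deviations, and $h=\rho\lambda$. Thus $H_1$ says that the average of the $|\delta_i|$ is at least $h$.

\begin{defn}
The \emph{minimax power} $\mathcal P_\alpha(\Mv)$ is the supremum, over randomized level-$\alpha$ tests based on the output of $\Mv$, of the smallest power on $H_1$. A sample size $n$ is \emph{adequate} for $\Mv$ if some test has type I error and maximal type II error both at most $1/10$.
\end{defn}

The other Gaussian mechanisms of \citet{kim2022} need no separate analysis. Their rank-deficient mechanism $\Mv_r$ has the law of the projection of $\Mv_G$ onto the tables with total $n$, and adding independent $N_p(\mathbf 0,\sigma^2\one\one^\top/p)$ noise to $\Mv_r$ recovers the law of $\Mv_G$. The two therefore have the same minimax power. Their James--Stein and truncated Gaussian mechanisms are post-processings of $\Mv_G$.

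Truncating the Laplace table at zero loses no information. Given $Y_i\le0$, the variable $-Y_i$ is exponential with mean $b$ for every $\theta_i\ge0$, so the user can regenerate it.

\section{Improving goodness-of-fit tests for Laplace mechanisms}\label{sec:tests}

\subsection{The Gaussian benchmark}

For Gaussian tables, no test improves on the rate known for chi-square statistics. Let
\[
N_G=\frac{\sqrt p}{\rho^2}+\frac{p^{3/4}}{\rho\mu}.
\]

\begin{thm}\label{thm:G}
\begin{itemize}
\item[(i)] If $n\ge CN_G$, then $n$ is adequate for $\Mv_G$, for every $\piv_0$.
\item[(ii)] Let $\piv_0$ be uniform. If $n$ is adequate for $\Mv_G$, or for any post-processing of it, then $n\ge cN_G$.
\end{itemize}
\end{thm}

\subsection{The peak test}

The Laplace density satisfies $f-b^2f''=\delta_{\{0\}}$, the unit mass at zero. Hence, if $g'$ is bounded and Lipschitz,
\begin{equation}\label{eq:deconv}
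\E\{g(x+\xi)-b^2g''(x+\xi)\}=g(x)\qquad(x\in\mathbb R).
\end{equation}
We can therefore estimate without bias a function of the true count that bends on a scale much finer than $b$. We apply \eqref{eq:deconv} to Huber's function
\[
H_u(x)=\begin{cases}x^2/(2u),&|x|\le u,\\ |x|-u/2,&|x|>u.\end{cases}
\]

\begin{defn}\label{def:T}
Let $\lambda_i=n\pi_{0i}$ and $Z_i=Y_i-\lambda_i$, and set
\[
w=1+\sqrt\lambda+bp^{-1/3},\qquad u_i=w+\sqrt{\lambda_i}.
\]
For $t\in[0,n]$, let $m_i(t)=\E H_{5u_i}(B-\lambda_i)$ with $B\sim\mathrm{Binomial}(n,t/n)$. The \emph{peak statistic} is
\begin{equation}\label{eq:T}
T=\sum_{i=1}^p\Big\{H_{5u_i}(Z_i)-m_i(\lambda_i)-m_i'(\lambda_i)Z_i-\frac{b^2}{5u_i}\,1\{|Z_i|\le5u_i\}\Big\}.
\end{equation}
\end{defn}

When the $u_i$ are small compared with $b$, the indicator terms dominate the fluctuations of $T$. The statistic is then large when too few noisy counts fall next to their null expectations. The remaining terms make the mean of $T$ a convex function of $\piv$ with its minimum at $\piv_0$, which gives power against every alternative.

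\begin{prop}\label{prop:moments}
Let $n\ge2$ and let $\Yv$ be the output of $\Mv_\Lap$. Then $\E T=0$ under $H_0$, and
\[
\E T\ge\frac p{80}\min\{h^2/w,\ h\}\quad\text{under }H_1 .
\]
For every $\piv$, $\Var(T)\le V:=p(4\lambda+16b^2+b^3/w)$.
\end{prop}

By Chebyshev's inequality, rejecting when $T\ge\sqrt{V/\alpha}$ gives a level-$\alpha$ test, which we call the \emph{peak test}. Since the null is simple, the threshold may be replaced by the exact null quantile of $T$ without loss of power. Let
\begin{equation}\label{eq:NL}
N_\Lap=\frac{\sqrt p}{\rho^2}+\frac{p^{3/4}}{\rho\mu^{3/4}}+\frac{p^{5/7}}{\rho^{8/7}\mu^{6/7}}+\frac{p^{2/3}}{\rho\mu}.
\end{equation}

\begin{thm}\label{thm:upper}
If $n\ge CN_\Lap$, then for every $\piv_0$ the peak test with $\alpha=1/10$ has power at least $9/10$ on $H_1$.
\end{thm}

The first term of \eqref{eq:NL} is the non-private rate. The other three correspond, in order, to the three terms of $w$. The resolution at which the peak can be used is limited by the spacing of the integers, by the sampling error, and by the size of the deviations to be detected. Each of the four terms dominates somewhere, as the choices $(\rho,\mu)=(p^{-1},1)$, $(1/12,1)$, $(p^{-1/10},p^{-1/3})$ and $(1/12,p^{-1})$ show.

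The third term is the weighted geometric mean, with weights $1/7$ and $6/7$, of the two terms of $N_G$. Hence $N_\Lap\le4N_G$ always. For fixed $\rho$,
\[
N_G/N_\Lap\asymp\min\{\mu^{-1/4},\ p^{1/12}\}.
\]
For example, if $\mu=p^{-1/3}$, a bounded number of records per cell is adequate for the Laplace table, while the Gaussian table needs of order $p^{1/12}$ records per cell.

\section{Optimality among log-concave mechanisms}\label{sec:lower}

A density with several corners, or with a sharper peak, might be expected to do better still. Among log-concave densities this is not possible.

\begin{thm}\label{thm:lower}
Let $f$ be any log-concave density such that $\Mv_f$ is $\mu$-GDP, and let $\piv_0$ be uniform. If $n$ is adequate for $\Mv_f$, then $n\ge cN_\Lap$.
\end{thm}

The constant does not depend on $f$, which need not be symmetric. Together, Theorems~\ref{thm:upper} and \ref{thm:lower} show that $N_\Lap$ is the exact order for the Laplace table, in the worst case over $\piv_0$.

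The proof reduces the problem to one cell. Let $P_t$ be the Poisson distribution with mean $t$. For $0<\eta\le\lambda/2$, put
\begin{equation}\label{eq:F}
\nu=\tfrac12(P_{\lambda-\eta}+P_{\lambda+\eta}),\qquad F_0=f*P_\lambda,\qquad F_1=f*\nu,\qquad v=1+\sqrt\lambda+\eta .
\end{equation}
Thus $F_0$ is the density of a noisy count under the null, and $F_1$ is its density when the mean is moved by $\pm\eta$.

\begin{lem}\label{lem:cell}
Suppose that $v\le2/\mu$.
\begin{itemize}
\item[(i)] If $f$ is log-concave and $\Mv_f$ is $\mu$-GDP, then $\int(F_1-F_0)^2/F_1\le C\eta^4\mu^3/v$.
\item[(ii)] If $f$ is the $N(0,\sigma^2)$ density, then $\int|F_1-F_0|^r/F_1^{r-1}\le C(\eta\mu)^{2r}$ for $r=2,3$.
\end{itemize}
\end{lem}

Part (i) holds because privacy and log-concavity together limit the total curvature of $f$. Placing a fixed share of that curvature at one point, as the Laplace density does, is optimal up to a constant.

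\begin{remark}
Theorem~\ref{thm:upper} uses only \eqref{eq:b}, and Theorem~\ref{thm:lower} uses only the privacy of a single cell, which for Laplace noise means $b\ge b_0$. Both hold for $b=2/\mu$. The usual $\varepsilon$-DP table, with $b=2/\varepsilon$ and $\varepsilon\le1$, therefore has the exact rate \eqref{eq:NL} with $\varepsilon$ in place of $\mu$.
\end{remark}

\section{Comparison of the limiting powers}\label{sec:comparison}

We now compare the two mechanisms with exact constants, for the uniform null. Let $U,U'$ be independent with the triangular density $(1-|x|)_+$. Given $(U,U')$, let $N$ be Poisson with mean $\lambda+\eta U$. Write
\begin{equation}\label{eq:K}
\kappa_\eta\ \text{ for the density of }\ K=N+1+U' .
\end{equation}
Define
\[
d_G^2=\frac{ph^4}{2\sigma^4},\qquad d_\Lap^2=\frac{ph^4\,\|\kappa_h\|_2^2}{2b^3}.
\]

\begin{thm}\label{thm:sharp}
Fix $\alpha\in(0,1)$ and let $\piv_0$ be uniform. Let $p\to\infty$, with $n,\mu,\rho$ depending on $p$ so that $\rho\to0$ and $\mu(1+\sqrt\lambda)\to0$.
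\begin{itemize}
\item[(i)] If $d_G\to d\in(0,\infty)$, then $\mathcal P_\alpha(\Mv_G)\to\Phi(d-z_\alpha)$. The limit is attained by rejecting for large values of $\|\Yv-\lambda\one\|_2^2$.
\item[(ii)] If $d_\Lap\to d\in(0,\infty)$, then $\mathcal P_\alpha(\Mv_\Lap)\to\Phi(d-z_\alpha)$. The limit is attained by rejecting for large values of
\[
T^*=\sum_{i=1}^p\{\Psi(Y_i)-b^2\kappa_h(Y_i)\},\qquad \Psi(y)=\frac12\int|y-x|\,\kappa_h(x)\,dx .
\]
\item[(iii)] Under the assumption of (ii), $\mathcal P_\alpha(\Mv_G)\to\alpha$.
\end{itemize}
\end{thm}

Thus, at a separation where the Laplace table has limiting minimax power $0.99$, every Gaussian mechanism of \citet{kim2022} has limiting minimax power equal to the level.

The formula is simplest when $h/\sqrt\lambda\to\infty$. Then $\|\kappa_h\|_2^2\sim2/(3h)$, so that $d_\Lap^2\sim ph^3/(3b^3)$. The separations $\rho_G$ and $\rho_\Lap$ at which the two tables reach power $\Phi(d-z_\alpha)$ satisfy
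\begin{equation}\label{eq:RE}
\frac{\rho_G}{\rho_\Lap}\sim\frac\sigma b\cdot\frac{2^{1/4}}{3^{1/3}}\Big(\frac p{d^2}\Big)^{1/12}\approx0.74\Big(\frac p{d^2}\Big)^{1/12}.
\end{equation}
The constants are derived at the end of Appendix~\ref{app:sharp}. For level $0.05$ and power $0.8$, the right side of \eqref{eq:RE} exceeds one from about $p=225$. This figure is only indicative, since \eqref{eq:RE} is a limit formula. It does suggest that the reversal should not be expected at $p=9$ or $18$.

The proof of (i) also explains the poor power of Pearson's statistic on the Laplace table. Against alternatives with all $|\delta_i|=h$, its squared standardized shift is $ph^4/(20b^4)$, which is smaller than $d_G^2$ by \eqref{eq:b}.

\section{Homogeneity tests}\label{sec:hom}

The peak test uses the null means to locate the peak. In a homogeneity test these means are unknown, and the advantage is lost.

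Let the two rows of a $2\times p$ table be independent, with distributions $\mathrm{Multinomial}(n,\piv)$ and $\mathrm{Multinomial}(n,\piv')$, and release the table by \eqref{eq:mech}. Assume that all entries of $\piv$ and $\piv'$ are at most $3/p$. We test $\piv=\piv'$ against $\|\piv-\piv'\|_1\ge\rho$, and define adequacy using the maximal errors of both types.

\begin{thm}\label{thm:hom}
\begin{itemize}
\item[(i)] Let $f$ be any density such that $\Mv_f$ is $\mu$-GDP. If $n$ is adequate for testing homogeneity from $\Mv_f$, then $n\ge cN_G$.
\item[(ii)] If $n\ge CN_G$, then $n$ is adequate for both $\Mv_G$ and $\Mv_\Lap$.
\end{itemize}
\end{thm}

Part (i) does not require log-concavity, and it remains true if the bound $3/p$ is dropped. With Laplace noise, testing homogeneity can therefore require polynomially more records than testing goodness of fit.

\section{Discussion}\label{sec:discussion}

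Mean squared error and attainable power can rank the same two $\mu$-GDP mechanisms in opposite orders. For small $\mu$, Laplace noise increases the mean squared error by a bounded factor, while its gain in testing the fit of a large table is unbounded.

The gain in rate requires both $p\to\infty$ and $\mu\to0$. If either is fixed, $N_G$ and $N_\Lap$ have the same order. The absolute constants in Sections~\ref{sec:tests} and \ref{sec:lower} are not optimized, and we have not studied the peak test by simulation.

Our results concern $\ell_1$-separation, for which the hardest alternatives move every cell by a small amount. We do not expect a gain in rate for $\ell_2$-separation. Theorem~\ref{thm:lower} does not cover correlated noise or densities that are not log-concave. Finally, it would be interesting to know whether the peak remains useful for parametric nulls, such as independence in a two-way table, where its location must be estimated.

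\appendix
\numberwithin{thm}{section}

\section{Technical tools for working with noisy counts}

\subsection{Consequences of privacy}

Suppose that $\Mv_f$ is $\mu$-GDP and let $\xi\sim f$. Apply the definition to an event depending on one cell, and iterate. For every integer $k$ and Borel set $A$ this gives
\[
\P(\xi\in A)\le\Phi\big(\Phi^{-1}\{\P(\xi\in A+k)\}+|k|\mu\big).
\]
By Blackwell's theorem \citep[see][]{dong2022}, the pair $(f,f(\cdot-k))$ is then a post-processing of $(N(0,1),N(k\mu,1))$. The data-processing inequality, applied to total variation, to the chi-square divergence and to the third moment of the likelihood ratio, gives
\begin{gather}
\TV(f,f(\cdot-1))\le0.4\mu,\qquad \chi^2(f(\cdot-1)\,\|\,f)\le e^{\mu^2}-1\le2\mu^2,\label{eq:div}\\
\P(\xi\in A)^3\le e^{3k^2\mu^2}\,\P(\xi\in A+k)^2 .\label{eq:holder}
\end{gather}

Records cannot be discarded from a noisy table, so the usual reduction to Poisson sampling is not available. The next lemma uses the noise to hide the sample size instead.

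Let $Q_{n,\piv}$ be the law of $\Mv_f$. Let $\epsv$ be uniform on $\{-1,1\}^p$, with average $\bar\epsilon$. For $0\le\gamma\le1/2$, define $\piv_{\epsv}$ by $\pi_{\epsv,i}=(1+\gamma\epsilon_i)/\{p(1+\gamma\bar\epsilon)\}$. Then
\begin{equation}\label{eq:prior}
\max_i\pi_{\epsv,i}\le\frac3p,\qquad \|\piv_{\epsv}-\one/p\|_1=\frac{\gamma(1-\bar\epsilon^2)}{1+\gamma\bar\epsilon}.
\end{equation}

\begin{lem}\label{lem:pois}
If $\Mv_f$ is $\mu$-GDP and $\eta=\gamma\lambda$, then
\[
\E_{\epsv}\,\TV\Big(Q_{n,\piv_{\epsv}},\ \bigotimes_{i=1}^p f*P_{\lambda+\eta\epsilon_i}\Big)\le\sqrt3\,\mu(\sqrt\lambda+\eta).
\]
\end{lem}

\begin{proof}
Let $I\sim\piv$. The likelihood ratio of $\xiv+\ev_I$ to $\xiv$ is $\sum_i\pi_if(x_i-1)/f(x_i)$. By independence and \eqref{eq:div}, its variance is at most $2\mu^2\|\piv\|_2^2$. Adding an independent $\mathrm{Multinomial}(k,\piv)$ vector gives $\TV(Q_{k,\piv},Q_{k+1,\piv})\le\mu\|\piv\|_2$ for all $k\ge0$.

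The product law in the statement is the mixture of $Q_{n',\piv_{\epsv}}$ over $n'\sim P_{n(1+\gamma\bar\epsilon)}$. The claim follows from the triangle inequality, because $\|\piv_{\epsv}\|_2^2\le3/p$ and $\E(n'-n)^2=n+n^2\gamma^2/p=p(\lambda+\eta^2)$.
\end{proof}

Define $\underline f(x)=\inf\{f(x'):|x'-x|\le12/\mu\}$. For a log-concave $f$, we regard $f''$ as a signed measure.

\begin{lem}\label{lem:curv}
If $f$ is log-concave and $\Mv_f$ is $\mu$-GDP, then $\int\underline f^{-1/2}\,d|f''|\le C\mu^{3/2}$.
\end{lem}

\begin{proof}
By \eqref{eq:holder}, $f$ is positive everywhere. Translate so that a mode is at $0$, and put $m=f(0)$. The hazard rates of $\xi$ and $-\xi$ are nondecreasing and are at least $m$ at $0$. Hence $\P(|\xi|\le t)\ge1-e^{-mt}$. Since $\P(|\xi|\le1/2)\le\TV(f,f(\cdot-1))\le0.4\mu$, we get $m\le2\mu$.

Fix $x$ and let $A=[x-2/\mu,x+2/\mu]$. If $|x|\ge1/\mu$, then $A$ contains an interval of length $1/\mu$ on which $f\ge f(x)$. Otherwise $\P(\xi\in A)\ge1-e^{-m/\mu}\ge m/(3\mu)$. In both cases $\P(\xi\in A)\ge f(x)/(3\mu)$.

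Let $|x'-x|\le12/\mu$. Take $k=\lceil14/\mu\rceil$ if $x'\ge0$, and $k=-\lceil14/\mu\rceil$ otherwise. Then $f\le f(x')$ on $A+k$, so $\P(\xi\in A+k)\le4f(x')/\mu$. As $|k|\mu\le15$, inequality \eqref{eq:holder} yields
\begin{equation}\label{eq:under}
\underline f\ge c\,\mu^{-1/2}f^{3/2}.
\end{equation}

Let $\psi$ be the right derivative of the convex function $-\log f$. Convexity, \eqref{eq:under} and $\log z\le4z^{1/4}$ give
\[
|\psi|\le\mu\log(f/\underline f)\le C\mu^{9/8}f^{-1/8}.
\]
In particular $f^{1/4}\psi$ vanishes at $\pm\infty$, and integration by parts gives $\int f^{1/4}d\psi=\frac14\int f^{1/4}\psi^2dx$. Now $f''=f\psi^2dx-f\,d\psi$ with $d\psi\ge0$, and $\int f^{1/8}|\psi|\,dx=16m^{1/8}$ by unimodality. Therefore
\[
\int\underline f^{-1/2}d|f''|\le C\mu^{1/4}\int f^{1/4}\psi^2dx\le C\mu^{11/8}\int f^{1/8}|\psi|\,dx\le C\mu^{3/2}.\qedhere
\]
\end{proof}

\subsection{The kernel \texorpdfstring{$\kappa_\eta$}{kappa}}

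We use the notation of \eqref{eq:F} and \eqref{eq:K}, with $\kappa=\kappa_\eta$. Let $q$ be the mass function of $N$ and $\Lambda$ the density of $1+U'$, so that $\kappa=\sum_kq(k)\Lambda(\cdot-k)$. Write $\nabla g(x)=g(x-1)-g(x)$.

\begin{lem}\label{lem:kernel}
Let $0<\eta\le\lambda/2$.
\begin{itemize}
\item[(i)] If $f''$ is a finite signed measure, then $F_1-F_0=\frac12\eta^2f''*\kappa$.
\item[(ii)] $\|\nabla q\|_1\le6/v$, and $\kappa$ is Lipschitz with constant $\eta^{-2}$.
\item[(iii)] $\E(K-\lambda)^2\le2v^2$ and $1/(16v)\le\|\kappa\|_2^2\le\|\kappa\|_\infty\le3/v$.
\end{itemize}
\end{lem}

\begin{proof}
(i) We have $\partial_tP_t=\nabla P_t$ and $q=\eta^{-2}\int_{-\eta}^\eta(\eta-|s|)P_{\lambda+s}\,ds$. Taylor's formula gives $\nu-P_\lambda=\frac12\eta^2\nabla^2q$. Convolve with $f$ and use $\nabla^2f=f''*\Lambda$.

(ii) Clearly $\|\nabla q\|_1\le2$. Since $\|\nabla P_t\|_1=\sum_kP_t(k)|k-t|/t\le t^{-1/2}$, also $\|\nabla q\|_1\le2/\sqrt\lambda$. Integration by parts gives
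\[
\nabla q=\eta^{-2}\int_{-\eta}^\eta\mathrm{sign}(s)P_{\lambda+s}\,ds,
\]
so $\|\nabla q\|_1\le2/\eta$. The smallest of these three bounds is at most $6/v$. The last display and $\int_0^\infty P_t(k)\,dt\le1$ give $\|\nabla q\|_\infty\le\eta^{-2}$. This bounds the slope of $\kappa$, which linearly interpolates a shift of $q$.

(iii) We have $\E(K-\lambda)^2=\lambda+\eta^2/6+7/6\le2v^2$. Thus $\kappa$ puts mass at least $1/2$ on an interval of length $4v$, and Cauchy--Schwarz gives the lower bound. Finally, $\|\kappa\|_\infty=\|q\|_\infty\le\frac12\|\nabla q\|_1$.
\end{proof}

\section{Proofs of the upper bounds in Section~\ref{sec:tests}}

\begin{proof}[Proof of Proposition~\ref{prop:moments}]
Write $g_i(x)=H_{5u_i}(x-\lambda_i)$, and let $B_k\sim\mathrm{Binomial}(k,t/n)$. Differentiating the Bernstein polynomial $m_i$ gives
\begin{equation}\label{eq:bern}
m_i'(t)=\E\{g_i(B_{n-1}+1)-g_i(B_{n-1})\},\qquad m_i''(t)=\frac{n-1}n\,\E g_i''(B_{n-2}+1+U').
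\end{equation}
Hence $|m_i'|\le1$ and $m_i''\ge0$.

Suppose that $|t-\lambda_i|\le u_i$. The mean of $B_{n-2}+1-\lambda_i$ is at most $u_i+1\le2u_i$ in absolute value. Its variance is at most $\lambda_i+u_i\le u_i^2$, because $u_i\ge1+\sqrt{\lambda_i}$. By Chebyshev's inequality, $|B_{n-2}+1+U'-\lambda_i|\le5u_i$ with probability at least $1/2$. Therefore $m_i''(t)\ge1/(20u_i)$.

By \eqref{eq:deconv},
\[
\E(T\mid\thetav)=\sum_i\{g_i(\theta_i)-m_i(\lambda_i)-m_i'(\lambda_i)(\theta_i-\lambda_i)\}.
\]
Thus $\E T=0$ under $H_0$, and in general
\[
\E T=\sum_i\{m_i(\lambda_i+\delta_i)-m_i(\lambda_i)-m_i'(\lambda_i)\delta_i\}\ge\frac1{20}\sum_iH_{u_i}(\delta_i)\ge\frac1{20}H_u(\|\deltav\|_1),
\]
where $u=\sum_iu_i$. The last step is Jensen's inequality, since $H_u(x)=uH_1(|x|/u)$. Now $u\le pw+p\sqrt\lambda\le2pw$, $\|\deltav\|_1\ge ph$ and $H_u(x)\ge\frac12\min\{x^2/u,|x|\}$. This gives the bound on the mean.

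Replacing one record changes $\E(T\mid\thetav)$ by at most $4$, so its variance is at most $4n$ by the bounded differences form of the Efron--Stein inequality. Given $\thetav$, the summands of $T$ are independent. The first three terms of each form a $2$-Lipschitz function of $\xi_i$, whose variance is at most $8b^2$. Since $f\le1/(2b)$, the indicator term has variance at most $b^3/(5u_i)$. Hence $\Var(T\mid\thetav)\le p(16b^2+b^3/w)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
By Chebyshev's inequality it suffices that $\E T\ge2\sqrt{10V}$ on $H_1$. By Proposition~\ref{prop:moments}, this holds if, for a large absolute constant $C_1$,
\begin{equation}\label{eq:need}
ph^4\ge C_1(w^2\lambda+w^2b^2+wb^3)\quad\text{and}\quad ph^2\ge C_1(\lambda+b^2+b^3/w).
\end{equation}
Let $C_2$ be any given constant. If $C$ is large enough, the four terms of $n\ge CN_\Lap$ and \eqref{eq:b} give
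\[
ph^4\ge C_2(\lambda^2+b^3+b^3\sqrt\lambda+b^4p^{-1/3})=C_2(\lambda^2+wb^3).
\]
If $\sqrt\lambda\le b$, then $w\le3b$ and $w^2(\lambda+b^2)\le6wb^3$. Otherwise $w\le3\sqrt\lambda$ and $w^2(\lambda+b^2)\le18\lambda^2$. This proves the first inequality in \eqref{eq:need}.

For the second, note that $ph^2\ge\sqrt{C_2}\max\{\lambda,\sqrt{pwb^3}\}$. Since $w\ge bp^{-1/3}$, the quantity $\sqrt{pwb^3}$ is at least $b^2$ and at least $b^3/w$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:G}(i)]
In Definition~\ref{def:T}, take $w=\sigma+\sqrt\lambda$, omit the indicator terms, and define $m_i(t)=\E H_{5u_i}(B+\xi-\lambda_i)$ with an independent $\xi\sim N(0,\sigma^2)$. The variance of $B_{n-2}+\xi$ is at most $2u_i^2$ when $|t-\lambda_i|\le u_i$, so the Chebyshev step still gives probability at least $1/2$. The bound on $\E T$ in Proposition~\ref{prop:moments} is therefore unchanged, and the variance argument gives $\Var(T)\le4n+4p\sigma^2\le4pw^2$. Hence $h\ge Cwp^{-1/4}$ suffices, and this follows from $n\ge CN_G$.
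\end{proof}

\section{Proofs of the lower bounds in Sections~\ref{sec:tests} and \ref{sec:lower}}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:cell}]
Partition the line into the intervals $I_j=\lambda+4vj+[-2v,2v)$, $j\in\mathbb Z$. Each contains at least $3v$ integers. We claim that
\begin{equation}\label{eq:block}
q(I_j)\le2\nu(I_j)\quad\text{for all }j .
\end{equation}
The distribution $\nu$ has mean $\lambda$ and variance $\lambda+\eta^2\le v^2$, so $\nu(I_0)\ge3/4$. For $k\notin I_0$, the map $t\mapsto P_t(k)$ is monotone on $[\lambda-\eta,\lambda+\eta]$, so $q(k)\le2\nu(k)$. This proves \eqref{eq:block}. We discard the intervals with $\nu(I_j)=0$.

Let $\nu_j$ be the restriction of $\nu$ to $I_j$, and let $\kappa^{(j)}=\sum_{k\in I_j}q(k)\Lambda(\cdot-k)$. The support of $\kappa^{(j)}$ and the interval $I_j$ lie in a common interval of length $4v+2\le12/\mu$. Hence
\[
f*\nu_j(y)\ge\nu(I_j)\,\underline f(x)\quad\text{whenever }\kappa^{(j)}(y-x)>0 .
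\]
The function $(a,z)\mapsto|a|^r/z^{r-1}$ is convex and homogeneous of degree one, and so it is subadditive. Therefore
\begin{equation}\label{eq:sub}
\int\frac{|f''*\kappa|^r}{F_1^{r-1}}\le\sum_j\int\frac{|f''*\kappa^{(j)}|^r}{(f*\nu_j)^{r-1}}\le\sum_j\nu(I_j)^{1-r}\Big\|\big(\underline f^{1/r-1}|f''|\big)*\kappa^{(j)}\Big\|_r^r .
\end{equation}

(i) Take $r=2$. By Young's inequality and Lemma~\ref{lem:curv}, the right side of \eqref{eq:sub} is at most $C\mu^3\sum_j\|\kappa^{(j)}\|_2^2/\nu(I_j)$. We have $\|\kappa^{(j)}\|_2^2\le q(I_j)\max_{I_j}q$. The maximum of $q$ on $I_j$ is at most its average plus its variation on $I_j$. By \eqref{eq:block} and Lemma~\ref{lem:kernel}(ii),
\[
\sum_j\frac{\|\kappa^{(j)}\|_2^2}{\nu(I_j)}\le2\sum_j\max_{I_j}q\le2\Big(\frac1{3v}+\|\nabla q\|_1\Big)\le\frac{13}v .
\]
Lemma~\ref{lem:kernel}(i) completes the proof.

(ii) Here $\underline f(x)\ge f(x)e^{-9|x|/\sigma-36}$, so $\int|f''|^r\underline f^{1-r}\le C\sigma^{-2r}$. Apply Young's inequality with the $L_1$-norm on $\kappa^{(j)}$. The right side of \eqref{eq:sub} is then at most $C\sigma^{-2r}\sum_jq(I_j)^r\nu(I_j)^{1-r}$, which is at most $C\sigma^{-2r}$ by \eqref{eq:block}. Again use Lemma~\ref{lem:kernel}(i).
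\end{proof}

\begin{proof}[Proofs of Theorem~\ref{thm:G}(ii) and Theorem~\ref{thm:lower}]
Suppose that $n$ is adequate. Testing uniformity with both errors at most $1/10$ requires $n\ge c\sqrt p/\rho^2$ even when $\thetav$ is observed \citep{paninski2008}. Put $\gamma=6\rho$ and $\eta=\gamma\lambda$. This bound then reads $p\eta^4\ge c\lambda^2$. We distinguish two cases.

\emph{Case 1: $\mu(\sqrt\lambda+\eta)>1/70$.} Since also $p\eta^4\ge\eta^4$, we have $p\eta^4\ge c(\sqrt\lambda+\eta)^4\ge c\mu^{-4}$. This says that $n\ge cp^{3/4}/(\rho\mu)$. Hence $n\ge cN_G\ge cN_\Lap/4$.

\emph{Case 2: $\mu(\sqrt\lambda+\eta)\le1/70$.} Then $v\le2/\mu$. By Markov's inequality, $\bar\epsilon^2\le3/4$ with probability at least $1/3$, and on this event $\piv_{\epsv}$ lies in $H_1$ by \eqref{eq:prior}. The test therefore rejects with probability at least $0.3$ under $\E_{\epsv}Q_{n,\piv_{\epsv}}$, and at most $0.1$ under the null.

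Apply Lemma~\ref{lem:pois} to this mixture and, with $\gamma=0$, to the null. We obtain $\TV(F_0^{\otimes p},F_1^{\otimes p})\ge0.1$. Since $4\TV(F_0^{\otimes p},F_1^{\otimes p})^2\le\{1+\chi^2(F_0\|F_1)\}^p-1$, it follows that $p\,\chi^2(F_0\|F_1)\ge\log1.04$.

For Gaussian noise, Lemma~\ref{lem:cell}(ii) gives $p\eta^4\mu^4\ge c$, and so $n\ge cN_G$. A test based on a post-processing of $\Mv_G$ is a randomized test based on $\Mv_G$, so the same bound applies to it.

For log-concave noise, Lemma~\ref{lem:cell}(i) gives
\[
p\eta^4\mu^3\ge c(1+\sqrt\lambda+\eta).
\]
Substitute $\eta=6\rho n/p$ and $\lambda=n/p$. The three terms on the right give the last three terms of \eqref{eq:NL}, in order.
\end{proof}

\section{Proofs for Section~\ref{sec:comparison}}\label{app:sharp}

We prove Theorem~\ref{thm:sharp} in four steps. In each of its parts $\mu h\to0$. This is immediate if $d_G$ is bounded. If $d_\Lap$ is bounded, it follows from $p(\mu h)^4\le Cd_\Lap^2\,\mu(1+\sqrt\lambda+h)$, a consequence of Lemma~\ref{lem:kernel}(iii). Thus $\mu v\to0$ whenever $\eta\sim h$. Also $n\ge ph\to\infty$, because $d>0$.

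\paragraph{Step 1: upper bounds on the power.}
Take $\gamma=\rho(1+p^{-1/4})$ and $\eta=\gamma\lambda\sim h$. By \eqref{eq:prior}, $\piv_{\epsv}$ lies in $H_1$ with probability tending to one. By Lemma~\ref{lem:pois}, it suffices to bound the power against $F_1^{\otimes p}$ of tests with level $\alpha+o(1)$ under $F_0^{\otimes p}$.

Let $R=F_0(Y)/F_1(Y)-1$ with $Y\sim F_1$, so that $\E R=0$. We show that, in (i) and in (ii),
\begin{equation}\label{eq:LAN}
p\,\E R^2\to d^2,\qquad p\,\E|R|^3\to0 .
\end{equation}
Given \eqref{eq:LAN}, Lyapunov's theorem and a Taylor expansion show that $\sum_i\log(1+R_i)$ converges in law to $N(-d^2/2,d^2)$ under $F_1^{\otimes p}$. Le Cam's first and third lemmas \citep[Chapter 6]{vdv1998} and the Neyman--Pearson lemma then bound the limiting power by $\Phi(d-z_\alpha)$.

For Gaussian noise, $v/\sigma\to0$ implies that $\sigma F_1(\lambda+\sigma z)\to\varphi(z)$ and $\sigma^3f''*\kappa(\lambda+\sigma z)\to\varphi''(z)$ uniformly in $z$. By Lemma~\ref{lem:kernel}(i), $2\sigma^2R/\eta^2$ converges in law to $1-Z^2$, where $Z\sim N(0,1)$. Its third absolute moment is bounded, by Lemma~\ref{lem:cell}(ii). Hence $p\E R^2\sim p\eta^4/(2\sigma^4)$ and $p\E|R|^3=O(p\eta^6\mu^6)\to0$.

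For Laplace noise, Lemma~\ref{lem:kernel}(i) and $b^2f''=f-\delta_{\{0\}}$ give
\[
F_0-F_1=\frac{\eta^2}{2b^2}(\kappa-f*\kappa).
\]
Since $\log f$ is $1/b$-Lipschitz, and by Jensen's inequality for the first bound,
\[
e^{-v/b}f(y-\lambda)\le F_1(y)\le\frac1{2b},\qquad f*\kappa(y)\le f(y-\lambda)\,\E e^{|K-\lambda|/b}.
\]
The variable $(K-\lambda)/b$ tends to zero in probability, and the Poisson moment generating function shows that $\E e^{\pm4(K-\lambda)/b}$ is bounded. Hence $\E e^{2|K-\lambda|/b}\to1$. With Lemma~\ref{lem:kernel}(iii), this gives
\[
\sup_y\frac{f*\kappa(y)}{F_1(y)}=O(1),\qquad \int\frac{\kappa^2}{F_1}\sim2b\|\kappa\|_2^2\asymp\frac bv\to\infty,\qquad \int\frac{\kappa^3}{F_1^2}=O\Big(\frac{b^2}{v^2}\Big).
\]
Thus $p\E R^2\sim p\eta^4\|\kappa_\eta\|_2^2/(2b^3)$. The laws of $\eta U$ and $hU$ merge in total variation, so $\|\kappa_\eta-\kappa_h\|_1\to0$, and $\|\kappa_\eta\|_2^2\sim\|\kappa_h\|_2^2$ by Lemma~\ref{lem:kernel}(iii). Hence $p\E R^2\to d^2$. Finally,
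\[
p\E|R|^3=O\{p\eta^6/(b^4v^2)\}=O\{\eta^2/(bv)\}\to0 .
\]
This proves \eqref{eq:LAN}.

For part (iii), note that $p\eta^4\mu^4=O(d_\Lap^2\,\mu v)\to0$. By Lemma~\ref{lem:cell}(ii), $\TV(F_0^{\otimes p},F_1^{\otimes p})\to0$ for Gaussian noise. Hence $\mathcal P_\alpha(\Mv_G)\to\alpha$.

\paragraph{Step 2: attainment for Gaussian noise.}
Let $D=\|\thetav-\lambda\one\|_2^2$. Up to an additive constant, $D$ is twice the number of pairs of records sharing a cell. The moment formulas for U-statistics give $\E D=n-\lambda+(1-1/n)\|\deltav\|_2^2$ and
\[
\Var(D)\le2n^2\|\piv\|_2^2+4n^3\sum_i\pi_i(\pi_i-1/p)^2\le2p\lambda^2+(2+4\lambda)\|\deltav\|_2^2+4\|\deltav\|_2^3 .
\]
The cross term $2\xiv^\top(\thetav-\lambda\one)$ has mean zero and variance $4\sigma^2\E D$. Since $1+\lambda=o(\sigma^2)$, along any sequence of $\piv$,
\[
\|\Yv-\lambda\one\|_2^2=\|\xiv\|_2^2+n-\lambda+\|\deltav\|_2^2+o_P(\sigma^2\sqrt p+\|\deltav\|_2^2).
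\]
The term $\|\xiv\|_2^2$ is asymptotically normal with variance $2p\sigma^4$, and $\|\deltav\|_2^2\ge ph^2$ on $H_1$. The test using the exact null quantile therefore has limiting power at least $\Phi(d-z_\alpha)$. This proves (i). The same expansion holds for Laplace noise, with $\Var(\xi^2)=20b^4$ in place of $2\sigma^4$.

\paragraph{Step 3: the mean of $T^*$.}
From now on $\eta=h$ and $\kappa=\kappa_h$. We have $\Psi''=\kappa$ and $|\Psi'|\le1/2$. By \eqref{eq:deconv}, $\E T^*=\sum_im(\lambda+\delta_i)$, where $m(t)=\E\Psi(B)$ and $B\sim\mathrm{Binomial}(n,t/n)$. As in \eqref{eq:bern}, $m$ is convex.

For $|s|\le1$, let $J(s)=\E\kappa(N_s+1+U')$ with $N_s\sim P_{\lambda+hs}$. Then $0\le J\le3/v$ and $\E J(U)=\|\kappa\|_2^2$. The total variation distance between $\mathrm{Binomial}(n,x)$ and $P_{nx}$ is at most $x$ \citep{barbour1984}, and removing two trials adds at most $2x$. So \eqref{eq:bern} gives $m''(\lambda+hs)=J(s)+o(1/v)$ uniformly in $|s|\le1$.

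We claim that $J(s)-J(-s)=o(1/v)$ for each $s$. It is enough to consider subsequences along which $\sqrt\lambda/h\to\tau\in[0,\infty]$. If $\tau=\infty$, then $\TV(P_{\lambda+hs},P_{\lambda-hs})\to0$ and the claim follows.

If $\tau<\infty$, then $\rho\to0$ forces $\lambda\to\infty$, so that $h\to\infty$ and $v\asymp h$. The densities $h\kappa(\lambda+h\,\cdot)$ are $1$-Lipschitz by Lemma~\ref{lem:kernel}(ii), and they converge weakly to the law of $U+\tau Z$. They therefore converge uniformly to its density $g$. Hence $hJ(s)\to\E g(s+\tau Z)$, which is even in $s$. This proves the claim.

Let $\omega(x)=\min\{m''(\lambda+x),m''(\lambda-x)\}$ for $0\le x\le h$, and $\omega(x)=0$ for $x>h$. The function $\Omega(x)=\int_0^x(x-t)\omega(t)\,dt$ is convex and nondecreasing, with $\Omega(0)=0$. By bounded convergence,
\[
\Omega(h)=\tfrac12h^2\,\E\omega(h|U|)\sim\tfrac12h^2\|\kappa\|_2^2 .
\]
Write $\|\deltav\|_1=Lph$, so that $L\ge1$ on $H_1$. Put $\varsigma^2=pb^3\|\kappa\|_2^2/2$. Since $\sum_i\delta_i=0$, Taylor's formula and Jensen's inequality give, on $H_1$,
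\begin{equation}\label{eq:shift}
\E_{\piv}T^*-\E_{\piv_0}T^*\ge\sum_i\Omega(|\delta_i|)\ge p\,\Omega(Lh)\ge Lp\,\Omega(h)=L\{d+o(1)\}\varsigma .
\end{equation}

\paragraph{Step 4: the fluctuations of $T^*$.}
Let
\[
A=-b^2\sum_i\big[\kappa(Y_i)-\E\{\kappa(Y_i)\mid\thetav\}\big].
\]
As in the proof of Proposition~\ref{prop:moments}, $T^*-A$ has variance $O(pb^2+n)$. This is $o(\varsigma^2)$, because $\varsigma^2\asymp pb^3/v$.

Since $f\le1/(2b)$, we have $\Var(A\mid\thetav)\le\varsigma^2$. For a lower bound, use $2bf(y-\theta_i)\ge1-|y-\lambda|/b-|\theta_i-\lambda|/b$, the inequality $\E\{\kappa(Y_i)\mid\thetav\}\le1/(2b)$, and Lemma~\ref{lem:kernel}(iii). These give
\[
\Var(A\mid\thetav)\ge\varsigma^2\Big(1-\frac{Cv}b-\frac1{pb}\sum_i|\theta_i-\lambda|\Big).
\]
Moreover, $p^{-1}\sum_i\E|\theta_i-\lambda|\le Lh+\sqrt\lambda$. Hence $\Var(A\mid\thetav)/\varsigma^2\to1$ in probability whenever $L$ is bounded. This includes the null, where $L=0$.

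Given $\thetav$, the summands of $A$ are independent and bounded by $3b^2/v\le C\varsigma\sqrt{b/(pv)}$. This bound is $o(\varsigma)$, because $d_\Lap^2\le Cp(v/b)^3$ implies $b/v=O(p^{1/3})$. By Lindeberg's theorem, applied conditionally on $\thetav$, the variable $(T^*-\E T^*)/\varsigma$ converges in law to $N(0,1)$ when $L$ is bounded.

Use the exact null quantile of $T^*$, which is $\E_{\piv_0}T^*+\{z_\alpha+o(1)\}\varsigma$. Along any sequence of alternatives with $L$ bounded, \eqref{eq:shift} gives limiting power at least $\Phi(d-z_\alpha)$. If $L\to\infty$, the power tends to one by Chebyshev's inequality. Every sequence has a subsequence of one of these two kinds, which proves (ii). \qed

\paragraph{The constants in \eqref{eq:RE}.}
The case $\tau=0$ of Step 3 gives $h\|\kappa_h\|_2^2\to\int(1-|x|)_+^2dx=2/3$. Solving $d_G=d$ and $d_\Lap=d$ for $h$ gives $\sigma(2d^2/p)^{1/4}$ and, asymptotically, $b(3d^2/p)^{1/3}$.

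It remains to find the limit of $\mu b$. \citet[Section 3.2]{kim2022} compute the trade-off function $\mathcal L$ of the Laplace table. They show that $\mu$-GDP holds exactly when $\mathcal L(x)\ge G_\mu(x):=\Phi(\Phi^{-1}(1-x)-\mu)$ on the interval $[\frac14e^{-2/b},\frac14e^{-1/b}(1+1/b)]$. As $\mu\to0$, this interval shrinks to $1/4$. On it, their formula gives $1-x-\mathcal L(x)\sim1/(2b)$, while $1-x-G_\mu(x)\sim\mu\varphi(z_{1/4})$. Hence $\mu b\to1/\{2\varphi(z_{1/4})\}\approx1.573$, and the limit of $\sigma/b$ is about $0.899$.

\section{Proof for Section~\ref{sec:hom}}

\begin{proof}[Proof of Theorem~\ref{thm:hom}]
(i) A homogeneity test yields a test of uniformity, by simulating the second row. The alternatives of \citet{paninski2008} satisfy the bound $3/p$, so $n\ge c\sqrt p/\rho^2$. Take $\gamma=6\rho$ and $\eta=\gamma\lambda$. By Case 1 in Appendix~\ref{app:lower}, we may assume that $\mu(\sqrt\lambda+\eta)\le1/70$.

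Use the pair $(\piv_{\epsv},\piv_{\epsv})$ as the null and $(\piv_{\epsv},\piv_{-\epsv})$ as the alternative. The vectors $\piv_{\epsv}-\one/p$ and $\piv_{-\epsv}-\one/p$ have opposite signs in each coordinate, so the second pair is $\rho$-separated with probability at least $1/3$. The two mixtures are thus at total variation distance at least $0.2$. After four applications of Lemma~\ref{lem:pois}, their Poisson versions are at distance at least $0.1$.

Let $F_\pm=f*P_{\lambda\pm\eta}$, $\bar F=(F_++F_-)/2$ and $a=(F_+-F_-)/(F_++F_-)$, with $0/0=0$. In the Poisson versions the $p$ columns are i.i.d., with density
\[
\bar F(y)\bar F(y')\{1\pm a(y)a(y')\},
\]
where the plus sign corresponds to the null. Write $\mathsf H^2(F,F')=\int(\sqrt F-\sqrt{F'})^2$. Since $(\sqrt{1+x}-\sqrt{1-x})^2\le2x^2$, the value of $\mathsf H^2$ for one column is at most $2(\int a^2\bar F)^2\le2\mathsf H^4(F_+,F_-)$.

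We have $\partial_t(f*P_t)=\nabla(f*P_t)$. By \eqref{eq:div} and data processing, the Fisher information of the family $f*P_t$ is therefore at most $2\mu^2$. Integrating $\|\partial_t\sqrt{f*P_t}\|_2$ over $[\lambda-\eta,\lambda+\eta]$ gives $\mathsf H(F_+,F_-)\le\sqrt2\,\eta\mu$. Since $\TV^2\le\mathsf H^2$ and $\mathsf H^2$ is subadditive over products, we get $0.01\le8p\eta^4\mu^4$. Hence $n\ge cp^{3/4}/(\rho\mu)$.

(ii) Let $\Wv$ be the difference of the two released rows. Put $\deltav=n(\piv-\piv')$ and $s^2=\Var(\xi)$. For both mechanisms $1\le s^2\le C\mu^{-2}$ and $\E\xi^4\le6s^4$. We have
\[
\E\|\Wv\|_2^2=\|\deltav\|_2^2+2n+2ps^2-n\|\piv\|_2^2-n\|\piv'\|_2^2,
\]
where the two subtracted terms total at most $6\lambda$.

Moving one record from cell $I$ to an independently drawn cell $I'$ changes $\|\Wv\|_2^2$ by $\pm2(W^\circ_{I'}-W^\circ_I)$, where $\Wv^\circ$ omits that record. The mean square of this change is at most $Cp^{-1}\E\|\Wv^\circ\|_2^2$. Resampling one noise variable in column $i$ causes a change with mean square at most $Cs^2(\E W_i^2+s^2)$. The Efron--Stein inequality gives
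\[
\Var\|\Wv\|_2^2\le C(\lambda+s^2)\{\|\deltav\|_2^2+p(\lambda+s^2)\}.
\]
Under the alternative, $\|\deltav\|_2^2\ge ph^2$. By Chebyshev's inequality, the test that rejects when $\|\Wv\|_2^2\ge2n+2ps^2+ph^2/2$ has both errors at most $1/10$ once $ph^2\ge C\sqrt p\,(\lambda+s^2)$. This follows from $n\ge CN_G$.
\end{proof}

\end{document}
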